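\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\Tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE\bf Asymptotically Optimal Strategies for Tracking an Adversarial Target with State-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely a robot can follow an adversarial target using position measurements with isotropic Gaussian noise whose variance at distance $r$ grows like $\kappa r^\alpha$. The robot and the target move in obstacle-free $\mathbb{R}^d$, $d\ge2$, with maximum speeds $1+\eta$ and $1$. The target sees the robot's moves.

Our main contribution is the exact asymptotic value of this game for $0\le\alpha<5/2$. As the horizon $T\to\infty$ and $\eta\to0$, the minimax expected final distance is asymptotic to the solution at time $T$ of
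$$\dot r=\tfrac{32}{27}(d-1)\kappa r^{\alpha-3}-\eta,\qquad r(0)=0.$$
In the plane, with equal speeds and constant variance, this is $(128\kappa T/27)^{1/4}$. The robot attains the value with a simple heading filter. The target enforces it, against all closed-loop policies, with an explicit evasion rule. For $\alpha\le2$ we also obtain the order of the minimax estimation error. If only an upper bound on the variance is known, the formula extends to $\alpha<3$. In that model, for power laws with $\alpha>3$, no speed advantage keeps the expected distance bounded. In contrast, any speed advantage does so when the variance follows a known power law exactly.
\end{abstract}

\section{INTRODUCTION}

A robot that tracks a target with an onboard sensor usually measures worse from farther away. Estimation and control are then coupled. A poor estimate sends the robot in a slightly wrong direction, the robot loses ground, and the next measurements are noisier. Zhang and Tokekar~\cite{zt} addressed this coupling with a minimax search tree over controls and candidate measurements. Their planner minimizes the covariance reported by a Kalman Filter (KF). Even after pruning, its tree grows exponentially with the horizon.

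A search tree does not reveal how well a target can be tracked over a long horizon. Does the robot fall behind an equally fast target, and at what rate? How much extra speed compensates for a given sensor? How much can be gained by planning far ahead, or by replacing a linear filter with the exact posterior? These are questions about a nonlinear zero-sum game with partial observations, in which the target's strategy determines the filtering problem that the robot must solve.

We answer them asymptotically for speed-limited motion in free space with isotropic Gaussian noise. Suppose the variance at distance $r$ is $s(r)\sim\kappa r^\alpha$ with $\alpha<5/2$. This includes the noise law of~\cite{zt}, with or without saturation, and noise whose standard deviation is proportional to range. We show that at a large distance $r$, under optimal play, the noise costs the robot a speed of
\begin{equation}\label{eq:law}
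(1+o(1))\,\frac{32}{27}\,(d-1)\,\frac{s(r)}{r^3}.
\end{equation}
The robot loses no more than this if it heads along a filtered bearing with gain about $8/(3r)$. The target forces this loss by fleeing along the line of sight, turned away from the robot's heading by about one third of the robot's aiming error. The lower bound allows the robot unlimited memory, computation and randomization. Hence no lookahead or nonlinear filtering improves the leading constant.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:prob} defines the game. The two strategies and the value are given in Section~\ref{sec:policy}. Section~\ref{sec:err} treats the estimation error and steeper noise laws, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} lists what remains open. All proofs are in the appendix.

\section{Related Work}\label{sec:rel}

Vitus et al.~\cite{vitus} and Atanasov et al.~\cite{atanasov} developed pruned search trees for linear Gaussian sensing. Zhang and Tokekar~\cite{zt} carried this approach to state-dependent noise. We take the noise model and the terminal minimax criterion from~\cite{zt}, but our game differs from theirs. Here the adversary steers the target, the noise values are random, and the robot may choose any heading. We also evaluate the true distance and the true estimation error instead of a filter's covariance.

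The closest results concern bounded errors chosen by an adversary. Rote~\cite{rote} showed that with equal speeds and bounded absolute error the distance grows as $\Theta(T^{1/3})$. Klein and Suri~\cite{ks} considered errors of at most $1/\lambda$ times the distance. They obtained growth at rate $\Theta(\lambda^{-2})$ and bounded the necessary speed advantage up to a constant factor. Vander Hook and Isler~\cite{vhi} studied adversarial bearing errors, and Bopardikar et al.~\cite{bbh} studied range-only pursuit. With bounded adversarial errors, two different paths can produce identical measurements. Gaussian errors can be averaged out, so the rates and the arguments are different.

Games with random measurement noise have mostly been solved for linear dynamics and quadratic payoffs~\cite{behn,rhodes,schreuer}. In particular, Schreuer~\cite{schreuer} considered an evader that infers and exploits the pursuer's observation errors. Jun et al.~\cite{jun} gave boundedness guarantees for a KF-based pursuer. We are not aware of an earlier determination of either the exponent or the constant in (\ref{eq:law}), even for constant variance.

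Our lower bound uses the principle behind data-rate theorems: a system that expands volume can be followed only if information arrives at the rate of expansion. See~\cite{nair} for linear systems, \cite{bmf} for Gaussian channels, and~\cite{ky} for volume arguments in nonlinear systems. Ding et al.~\cite{dprz} handled multiplicative noise by revealing a quantized magnitude of the state, and we use a related device. Our upper bound is a storage-function argument in the style of $H^\infty$ control~\cite{bb}. The new ingredients are an evasion rule and a storage function for which the two bounds coincide.

\section{Problem Formulation}\label{sec:prob}

Let $X_r(t),X_o(t)\in\mathbb{R}^d$, $d\ge2$, be the positions of the robot and the target. The robot knows its own position, and the initial positions are fixed. Write
$$x_t=X_o(t)-X_r(t),\qquad D_t=|x_t|,\qquad n_t=\dir(x_t),$$
where $\dir(x)=x/|x|$ and $\dir(0)$ is a fixed unit vector. In round $t$ the robot first measures
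\begin{equation}
z_t=x_t+\sqrt{s_t}\,\xi_t ,
\end{equation}
where $\xi_t\sim\mathcal N(0,I)$ is independent of the past. The robot then moves by $(1+\eta)u_t$, where $\eta\ge0$, and the target moves by $v_t$:
\begin{equation}
x_{t+1}=x_t+w_t,\qquad w_t=v_t-(1+\eta)u_t,\qquad |u_t|\le1,\quad|v_t|\le1 .
\end{equation}
The control $u_t$ is any measurable function of $z_0,\dots,z_t$ and a private random seed. The target may also randomize. It sees all positions and measurements so far, as well as $u_t$.

The sensor is described by a continuous function $s:[0,\infty)\to(0,\infty)$. We assume that $s$ is differentiable for large $r$ and that, for some $\kappa>0$ and $\alpha\ge0$,
\begin{equation}\label{eq:s}
s(r)/r^\alpha\to\kappa,\qquad s'(r)=O(s(r)/r)\qquad(r\to\infty).
\end{equation}
We consider two noise models.
\begin{itemize}
\item \emph{Exact variance:} $s_t=s(D_t)$, as in~\cite{zt}.
\item \emph{Bounded variance:} the adversary picks $s_t\in[0,s(D_t)]$ before $\xi_t$ is drawn, and does not reveal it.
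\end{itemize}

\noindent\textbf{Problem:} Given a horizon $T$, determine the upper and lower values
$$V(T,\eta)=\inf_{\rm robot}\ \sup_{\rm target}\ \E D_T,\qquad \underline V(T,\eta)=\sup_{\rm target}\ \inf_{\rm robot}\ \E D_T,$$
and find strategies that attain them.

Our matching bounds hold under the condition
\begin{equation}\label{eq:A}
0\le\alpha<5/2\ \text{ with exact variance,}\qquad\text{or}\qquad 0\le\alpha<3\ \text{ with bounded variance.}
\end{equation}
For $\alpha<3$ define
\begin{equation}
\rho(r)=\tfrac{32}{27}(d-1)\,\kappa\,r^{\alpha-3},
\end{equation}
and let $B=B(T,\eta)$ be the unique number with $\rho(B)>\eta$ and
\begin{equation}\label{eq:B}
\int_0^{B}\frac{dr}{\rho(r)-\eta}=T .
\end{equation}
Thus $t\mapsto B(t,\eta)$ solves $\dot r=\rho(r)-\eta$ from $r(0)=0$. It is increasing and concave, and $B\to\infty$ as $T\to\infty$ and $\eta\to0$.

\section{Closed-Loop Control Policies}\label{sec:policy}

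Both players divide time into blocks. A block has a nominal distance $b$ and a small tolerance $\gamma$. We number its rounds from $0$. The first two theorems hold conditionally on any history before the block.

\subsection{The Robot's Strategy}

Let $L=\lceil\gamma^2b\rceil$ and $g=\frac83(1+10\gamma)/b^2$. For $t<L$ the robot uses a fixed unit heading. For $t\ge L$ it runs the following \emph{heading filter}.
\begin{enumerate}
\item Form the coarse estimate $y_t=\frac1L\sum_{j=t-L}^{t-1}z_j$.
\item Set $h_t=u_{t-1}$ if $|u_{t-1}-\dir(y_t)|\le6\gamma$, and $h_t=\dir(y_t)$ otherwise.
\item With $\Pi_h=I-hh^{\top}$, move along
\begin{equation}\label{eq:filter}
u_t=\dir\big(h_t+g\,\Pi_{h_t}z_t\big).
\end{equation}
\end{enumerate}
Step 3 is a first-order filter for the bearing, with gain $gD_t\approx8/(3b)$. Steps 1 and 2 guard against large maneuvers. With a running sum, each round takes $O(d)$ operations.

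\begin{theorem}[Heading Filter]\label{thm:robot}
Let $\alpha<3$, in either noise model. There is a $K$ such that for every small enough $\gamma>0$ there are $b_0,c>0$ with the following property. Suppose $b\ge b_0$, $D_0\le b$, $\eta\le\gamma/2$ and $N(\rho(b)+\eta)\le\gamma b$. Then against every target strategy the heading filter achieves
$$D_N\le b+(\rho(b)-\eta)N+K\gamma^2b$$
with probability at least $1-\exp(-cb^{3-\alpha})$.
\end{theorem}

\subsection{The Target's Strategy}

In round $0$ of a block the target draws $v_0$ uniformly from the unit ball. In all later rounds it plays the \emph{evasion rule}
\begin{equation}\label{eq:evade}
v_t=\dir(4n_t-u_t).
\end{equation}
This rule has no memory and does not use the measurements. In the bounded variance model the adversary also holds the variance constant, as specified in the proof.

\begin{theorem}[Evasion Rule]\label{thm:target}
Assume (\ref{eq:A}). There is a $K$ such that for every small enough $\gamma>0$ there are $b_0,c>0$ with the following property. Suppose $b\ge b_0$, $D_0\ge b$, $\eta\le\rho(b)$ and $N=\lfloor\gamma b/\rho(b)\rfloor$. Then against every robot strategy the evasion rule achieves
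$$D_N\ge b+(\rho(b)-\eta)N-K\gamma^2b$$
with probability at least $1-\exp(-cb^{3-\alpha})$.
\end{theorem}

An informal calculation, not used in the proofs, explains the constants. Suppose the robot's heading is off by a small angle $\phi$, and the target turns away from the line of sight by $a\phi$. At equal speeds the distance $D$ grows at rate $(1-a^2)\phi^2/2$. The bearing becomes an unstable system with pole $(1+a)/D$, observed with variance $s/D^2$. Its steady-state KF has gain $2(1+a)/D$ and error variance $2(1+a)s/D^3$ in each of $d-1$ directions. The target therefore gains at rate $(1-a^2)(1+a)(d-1)s/D^3$. The factor $(1-a^2)(1+a)$ has maximum $32/27$ at $a=1/3$, where the KF gain is $8/(3D)$.

\subsection{The Minimax Value}

Chaining the blocks gives the main result.

\begin{theorem}[Value of the Tracking Game]\label{thm:value}
Let $\alpha<3$. For every $\epsilon\in(0,1)$ there are $T_0,\eta_0>0$ such that the following hold for all $T\ge T_0$ and $0\le\eta\le\eta_0$.
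\begin{enumerate}
\item[(a)] In either noise model, the robot has a strategy with $(\E D_T^2)^{1/2}\le(1+\epsilon)B(T,\eta)$ against every target.
\item[(b)] Under (\ref{eq:A}), the target has a strategy with $\PP\big(D_T\ge(1-\epsilon)B(T,\eta)\big)\ge1-\epsilon$ against every robot.
\end{enumerate}
Consequently, under (\ref{eq:A}), $V/B\to1$ and $\underline V/B\to1$ as $T\to\infty$ and $\eta\to0$ at any relative rates. In particular,
$$V(T,0)\sim\Big(\tfrac{32}{27}(d-1)(4-\alpha)\,\kappa T\Big)^{1/(4-\alpha)}.$$
\end{theorem}

\section{Error Analysis}\label{sec:err}

The objective in~\cite{zt} is the uncertainty about the target at time $T$. Its counterpart here is
$$J(T,\eta)=\inf_{{\rm robot},\,\hat X}\ \sup_{\rm target}\ \E|\hat X-X_o(T)|^2,$$
where $\hat X$ is any estimate computed by the robot from $z_0,\dots,z_{T-1}$.

\begin{theorem}[Minimax Estimation Error]\label{thm:mse}
Let $\alpha\le2$, in either noise model. There are $c,C,T_0,\eta_0>0$ such that for $T\ge T_0$ and $0\le\eta\le\eta_0$,
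$$c\,B(T,\eta)^{2\alpha/3}\le J(T,\eta)\le C\,B(T,\eta)^{2\alpha/3}.$$
\end{theorem}

Under (\ref{eq:A}) the speed lost to noise vanishes at large distances. For steeper laws, such as a fourth-power loss of signal strength, the two noise models behave differently.

\begin{theorem}[Trackability]\label{thm:threshold}
Let $s(r)=\delta_1^2+\delta_2^2r^\alpha$ with $\delta_1,\delta_2>0$, and fix any $\eta>0$.
\begin{enumerate}
\item[(a)] With exact variance, $\sup_TV(T,\eta)<\infty$ for every $\alpha\ge0$.
\item[(b)] With bounded variance, $\sup_TV(T,\eta)<\infty$ if $\alpha<3$. If $\alpha>3$, then $\liminf_{T\to\infty}\underline V(T,\eta)/T>0$, however large $\eta$ is.
\end{enumerate}
\end{theorem}

For $\alpha\ge3$, the robot in part (a) discards the directions of its measurements and uses the size of the noise as a range sensor. By Theorem~\ref{thm:value}, this source of information is worth nothing to leading order when $\alpha<5/2$. When $\alpha>3$ it decides whether the target can be followed at all.

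\section{Examples}\label{sec:ex}

The variance in~\cite{zt} is $\delta_1^2+\delta_2^2\mathcal C\min(r/\mathcal B,1)$. It satisfies (\ref{eq:s}) with $\alpha=0$ and $\kappa=\delta_1^2+\delta_2^2\mathcal C$. Without saturation it has $\alpha=1$ and $\kappa=\delta_2^2\mathcal C/\mathcal B$. A standard deviation proportional to range gives $\alpha=2$. The table evaluates Theorems~\ref{thm:value} and~\ref{thm:mse} in the plane.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
$\alpha$ & Distance, equal speeds & Distance, $T\to\infty$ and then $\eta\to0$ & $J(T,0)$\\\hline
$0$ & $(128\kappa T/27)^{1/4}$ & $(32\kappa/(27\eta))^{1/3}$ & $\Theta(1)$\\
$1$ & $(32\kappa T/9)^{1/3}$ & $(32\kappa/(27\eta))^{1/2}$ & $\Theta(T^{2/9})$\\
$2$ & $(64\kappa T/27)^{1/2}$ & $32\kappa/(27\eta)$ & $\Theta(T^{2/3})$
\end{tabular}
\end{center}

The first and last rows are the Gaussian counterparts of the models in~\cite{rote} and~\cite{ks}, where adversarial errors give distances of order $T^{1/3}$ and $T$.

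\section{Conclusion}\label{sec:conc}

We determined the asymptotic minimax distance, including its constant, for tracking an adversarial target in free space under condition (\ref{eq:A}). A first-order heading filter with a safeguard attains it, and an explicit evasion rule shows that no policy does better.

Several cases remain open. With exact variance and $\alpha\ge5/2$ we have no matching lower bound. With bounded variance we have not treated $\alpha=3$. Theorem~\ref{thm:mse} gives only the order of the estimation error. Our proofs also give no useful estimate of $T_0$, so they do not rule out gains from tree search at short horizons. Obstacles, finite control sets and teams of robots are not covered.

\begin{thebibliography}{99}
\bibitem{zt} Z. Zhang and P. Tokekar, ``Non-myopic target tracking strategies for state-dependent noise,'' arXiv:1611.02343, 2016.
\bibitem{vitus} M. P. Vitus, W. Zhang, A. Abate, J. Hu, and C. J. Tomlin, ``On efficient sensor scheduling for linear dynamical systems,'' \emph{Automatica}, vol. 48, 2012.
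\bibitem{atanasov} N. Atanasov, J. Le Ny, K. Daniilidis, and G. J. Pappas, ``Information acquisition with sensing robots: Algorithms and error bounds,'' in \emph{Proc. ICRA}, 2014.
\bibitem{rote} G. Rote, ``Pursuit-evasion with imprecise target location,'' in \emph{Proc. SODA}, 2003.
\bibitem{ks} K. Klein and S. Suri, ``Trackability with imprecise localization,'' arXiv:1312.6573, 2013.
\bibitem{vhi} J. Vander Hook and V. Isler, ``Pursuit and evasion with uncertain bearing measurements,'' Univ. of Minnesota, Tech. Rep. 14-002, 2014.
\bibitem{bbh} S. D. Bopardikar, F. Bullo, and J. P. Hespanha, ``A pursuit game with range-only measurements,'' in \emph{Proc. CDC}, 2008.
\bibitem{behn} R. D. Behn and Y.-C. Ho, ``On a class of linear stochastic differential games,'' \emph{IEEE Trans. Autom. Control}, vol. 13, 1968.
\bibitem{rhodes} I. B. Rhodes and D. G. Luenberger, ``Differential games with imperfect state information,'' \emph{IEEE Trans. Autom. Control}, vol. 14, 1969.
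\bibitem{schreuer} M. Schreuer, ``Stochastic pursuit-evasion games with information lag. II. Observation with error,'' \emph{J. Appl. Probab.}, 1976.
\bibitem{jun} C. Jun, S. Bhattacharya, and R. Ghrist, ``Pursuit-evasion game for normal distributions,'' in \emph{Proc. IROS}, 2014.
\bibitem{nair} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol. 43, 2004.
\bibitem{bmf} J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, ``Feedback stabilization over signal-to-noise ratio constrained channels,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{ky} C. Kawan and S. Y\"uksel, ``Invariance properties of controlled stochastic nonlinear systems under information constraints,'' arXiv:1901.02825, 2019.
\bibitem{dprz} J. Ding, Y. Peres, G. Ranade, and A. Zhai, ``When multiplicative noise stymies control,'' arXiv:1612.03239, 2016.
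\bibitem{bb} T. Ba\c{s}ar and P. Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed. Birkh\"auser, 1995.
\bibitem{tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\section*{APPENDIX}

The letters $C$ and $c$ denote positive constants that may change between occurrences. In the first two proofs, $C$ depends only on $d$ and $s$. There we choose $K$ large, then $\gamma$ small with $K\gamma\le1/2$, and then $b$ large. The constant $c$ may depend on $\gamma$, the notation $o(\cdot)$ refers to $b\to\infty$, and $\rho$ means $\rho(b)$.

The robot's aiming loss is $\ell_t=1-\ip{u_t}{n_t}\in[0,2]$. It satisfies $|u_t-n_t|^2\le2\ell_t$, with equality if $|u_t|=1$. For $x\ne0$ and $n=\dir(x)$ we use the elementary bounds
\begin{gather}
|\dir(x)-\dir(y)|\le2|x-y|/|x|,\label{eq:dir}\\
\ip nw\le|x+w|-|x|\le\ip nw+|w|^2/(2|x|).\label{eq:norm}
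\end{gather}

\section*{Proof of Theorem~\ref{thm:robot}}
\begin{proof}
Note that $|w_t|\le3$ and $N\le Cb^4$. Call a time $t\ge L$ \emph{regular} if $|D_t/b-1|\le2\gamma$ and $|y_t-x_t|\le\gamma b$. Regularity is decided before $\xi_t$ is drawn.

\emph{1) The coarse estimate.} The average of $x_{t-L},\dots,x_{t-1}$ is within $3L\le\gamma b/2$ of $x_t$. If $D_t\le2b$, then $D_j\le3b$ throughout this window. Each coordinate of $\sum_j\sqrt{s_j}\,\xi_j\mathbf 1\{D_j\le3b\}$, summed over the window, is sub-Gaussian with variance proxy $CLb^\alpha$. Hence
\begin{equation}\label{eq:coarse}
\PP(D_t\le2b,\ |y_t-x_t|>\gamma b)\le2d\exp(-cb^{3-\alpha}).
\end{equation}
At a regular time, (\ref{eq:dir}) gives $|\dir(y_t)-n_t|\le3\gamma$. Step 2 of the filter therefore ensures
\begin{equation}\label{eq:reset}
|h_t-n_t|\le\min\{9\gamma,\ |u_{t-1}-n_t|\}.
\end{equation}
In particular, $\lambda_t:=1-\ip{h_t}{n_t}\le41\gamma^2$.

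Define the storage function
$$\Phi(x,h)=\tfrac13\big(4|x|-\ip xh\big),\qquad\Phi_t=\Phi(x_t,h_t)=D_t+D_t\lambda_t/3 .$$
At regular times $D_t\le\Phi_t\le D_t+15\gamma^2b$. In steps 2 and 3 we assume that $t$ and $t+1$ are regular, and we drop the subscript $t$.

\emph{2) The motion.} Since $|u|=1$, we have $|w|^2\le2|v-u|^2+2\eta^2\le4\ip u{u-v}+2\eta^2$. Put $a=1+8/D$. By (\ref{eq:norm}),
\begin{align*}
\Phi(x+w,u)-\Phi(x,u)&\le\tfrac13\ip{4n-u}w+\frac{2|w|^2}{3D}\\
&\le\tfrac13\ip{4n-au}{v-u}-\eta\Big(1-\frac{4\ell}3\Big)+\frac{4\eta^2}{3D}.
\end{align*}
Now $|4n-au|^2=(4-a)^2+8a\ell$, so $|4n-au|\le4-a+4a\ell/(4-a)$. For every $|v|\le1$ it follows that
$$\ip{4n-au}{v-u}\le|4n-au|-4(1-\ell)+a\le\frac{16\ell}{4-a}.$$
By (\ref{eq:reset}) at time $t+1$, we have $\Phi_{t+1}\le\Phi(x+w,u)$. Since $\eta\le\gamma/2$ and $b$ is large,
\begin{equation}\label{eq:motion}
\Phi_{t+1}\le D+A\ell-(1-\gamma)\eta,\qquad A:=\frac D3+\frac{16}9+\gamma .
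\end{equation}

\emph{3) The measurement update.} Let $\Pi=\Pi_h$, $k=gD$ and $\tau=g\sqrt{s_t}$. The vector normalized in (\ref{eq:filter}) has length at least one, and projection onto the unit ball is nonexpansive. Using $n-h=\Pi n-\lambda h$, we get
$$2\ell=|n-u|^2\le|n-h-g\Pi z|^2=\lambda^2+|(1-k)\Pi n-\tau\Pi\xi|^2 .$$
As $|\Pi n|^2=2\lambda-\lambda^2$, this reads
$$\ell\le\lambda-2k\Big(1-\frac k2\Big)\Big(1-\frac\lambda2\Big)\lambda-\tau(1-k)\ip{\Pi n}\xi+\frac{\tau^2}2|\Pi\xi|^2 .$$
We have $2kA\ge\frac23gD^2\ge\frac{16}9(1+5\gamma)$ and $(1-k/2)(1-\lambda/2)\ge1-\gamma$. The product of these two quantities exceeds $\frac{16}9+2\gamma$. Substituting into (\ref{eq:motion}) gives
\begin{equation}\label{eq:incr}
\Phi_{t+1}-\Phi_t\le I_t-(1-\gamma)\eta,\qquad
I_t:=-\gamma\lambda-A\tau(1-k)\ip{\Pi n}\xi+\frac{A\tau^2}2|\Pi\xi|^2 .
\end{equation}

\emph{4) An exponential moment.} At any regular time,
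$$\frac{d-1}2A\tau^2\le(1+C\gamma)\,\frac{d-1}2\cdot\frac b3\cdot\frac{64}{9b^4}\cdot\kappa b^\alpha=(1+C\gamma)\rho .$$
In particular $A\tau^2\le3\rho$. Also $A\le b/2$. Let $\mu=\gamma/(2b\rho)$, so that $\mu A\tau^2=o(1)$. Conditionally on the past, a Gaussian integral gives
$$\log\E e^{\mu I_t}=-\mu\gamma\lambda+\frac{\mu^2A^2\tau^2(1-k)^2|\Pi n|^2}{2(1-\mu A\tau^2)}-\frac{d-1}2\log(1-\mu A\tau^2).$$
The second term is at most $2\mu^2b\rho\lambda=\mu\gamma\lambda$. The third is at most $\mu\bar\rho$, where $\bar\rho=(1+C\gamma)\rho$. Thus $Y_t=(I_t-\bar\rho)\mathbf 1\{t\text{ regular}\}$ satisfies $\E[e^{\mu Y_t}\mid\text{past}]\le1$. By Markov's inequality, for fixed $t_0<t_1$,
\begin{equation}\label{eq:dev}
\PP\Big(\sum_{t_0\le t<t_1}Y_t>\gamma^2b\Big)\le\exp\big(-\gamma^3/(2\rho)\big).
\end{equation}

\emph{5) Conclusion.} By a union bound, with probability at least $1-\exp(-cb^{3-\alpha})$ none of the events in (\ref{eq:coarse}) and (\ref{eq:dev}) occurs up to time $N$. Assume this, and let $f(t)=b+(\rho-\eta)t$. For $t\le N$ we have $|f(t)-b|\le\gamma b$. For $t\le L$ we have $D_t\le f(t)+4L$.

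Suppose there is a first time $t_1\le N$ with $D_{t_1}>f(t_1)+K\gamma^2b$. Then $t_1>L$. Let $t_0$ be the last time in $[L,t_1)$ with $D_{t_0}\le f(t_0)+5L$. Since $D_t-f(t)$ changes by at most $4$ per round,
$$f(t)\le D_t\le f(t)+K\gamma^2b+4\qquad(t_0\le t\le t_1).$$
All these times are therefore regular. Summing (\ref{eq:incr}) and using $N(\rho+\eta)\le\gamma b$, we obtain
$$D_{t_1}\le\Phi_{t_0}+\gamma^2b+\big(\bar\rho-(1-\gamma)\eta\big)(t_1-t_0)\le f(t_1)+C\gamma^2b .$$
This is a contradiction when $K>C$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:target}}
\begin{proof}
Condition on the robot's seed and on everything up to its move in round $0$. Then $x_1$ is uniform on a unit ball with a fixed center $m_1$, and $|D_1-D_0|\le3$. Each later $u_t$ is a fixed function of $z_1,\dots,z_t$. The whole block is determined by $x_1$ and $z=(z_1,\dots,z_{N-1})$. Sums and products below run over $1\le t<N$.

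\emph{1) Aiming loss turns into distance.} For $t\ge1$ we have $|4n_t-u_t|^2\le9+8\ell_t$. Hence
\begin{equation}\label{eq:vn}
3\le|4n_t-u_t|\le3+\tfrac43\ell_t,\qquad\ip{v_t}{n_t}=\frac{3+\ell_t}{|4n_t-u_t|}\ge1-\frac{\ell_t}9 .
\end{equation}
It follows that $|w_t|\le|v_t-n_t|+|n_t-u_t|+\eta\le2\sqrt{\ell_t}+\eta$. Put $S_t=D_t+\eta t$. From (\ref{eq:norm}),
\begin{equation}\label{eq:S}
\tfrac89\ell_t\le S_{t+1}-S_t\le3\ell_t+\eta .
\end{equation}
The left inequality shows that $D_t\ge D_0-3-\gamma b>b/2$ throughout the block, and this fact is used in the right one.

If $D_0\ge(1+\gamma)b$, the theorem follows from (\ref{eq:S}) and $\rho N\le\gamma b$. So assume $b\le D_0\le(1+\gamma)b$. Define the event that the robot aims too well:
$$\mathcal E=\Big\{\sum\ell_t\le\tfrac98(1-K\gamma)\rho N\Big\}.$$
Outside $\mathcal E$, (\ref{eq:S}) gives the claimed bound, with $K+1$ in place of $K$. On $\mathcal E$, (\ref{eq:S}) gives an absolute constant $C_1$ with
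\begin{equation}\label{eq:band}
S_N-S_1\le C_1\rho N,\qquad|D_t/b-1|\le C_1\gamma\quad(1\le t\le N).
\end{equation}
Call $\{r:|r/b-1|\le C_1\gamma\}$ the \emph{band}. In the bounded variance model, let $\bar s$ be the minimum of $s$ on the band. The adversary uses $s_t=\bar s$ when $D_t$ is in the band, and $s_t=s(D_t)$ otherwise.

It remains to bound $\PP(\mathcal E)$. Set
\begin{equation}\label{eq:H}
H=\frac{4(d-1)N}{3b}=\frac98\,\rho N\cdot\frac{b^2}{\kappa b^\alpha},
\end{equation}
and note that $H\ge cb^{3-\alpha}$.

\emph{2) The evasion rule expands volume.} Fix $z$, and hence all $u_t$. Then $x_{t+1}=F_t(x_t)$, where
$$F_t(x)=x+\dir(4\dir(x)-u_t)-(1+\eta)u_t .$$
By (\ref{eq:dir}), the middle term is $(C/b)$-Lipschitz on $\{|x|>b/2\}$. So $F_t$ is smooth and injective there. Its derivative at $x_t$ is $I+M_t$ with
$$M_t=\frac{4\,\Pi_{v_t}\Pi_{n_t}}{D_t\,|4n_t-u_t|}.$$
Since $\Tr(\Pi_v\Pi_n)=d-2+\ip vn^2$, (\ref{eq:vn}) yields
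$$\log\det(I+M_t)\ge\Tr M_t-\frac C{b^2}\ge\frac{4(d-1)}{3D_t}(1-\ell_t)-\frac C{b^2}.$$
On $\mathcal E$ these terms sum to at least $(1-C\gamma)H$. The injective map $x_1\mapsto x_N$ sends the slice $\mathcal E_z=\{x_1:(x_1,z)\in\mathcal E\}$ into the ball of radius $2b$. With $\omega$ the volume of the unit ball, a change of variables gives
\begin{equation}\label{eq:vol}
\operatorname{vol}(\mathcal E_z)\le\omega\,(2b)^d\,e^{-(1-C\gamma)H}\qquad\text{for every }z.
\end{equation}

\emph{3) The ranges have a short description.} Let $\Delta=\rho b\log^2b$, so that $\eta\le\Delta=o(b)$. Define
$$r_t=\Delta\lfloor S_t/\Delta\rfloor-\eta t .$$
Then $|r_t-D_t|\le\Delta$. Let $\mathcal R$ be the set of sequences $(r_1,\dots,r_{N-1})$ that occur on $\mathcal E$. The integers $\lfloor S_t/\Delta\rfloor$ are nondecreasing by (\ref{eq:S}). The first takes at most $2/\Delta+2$ values. By (\ref{eq:band}), the total increase is at most $M=C_1N/(b\log^2b)+1$. Assigning each unit of increase to a time, or to none, gives $|\mathcal R|\le(2/\Delta+2)N^M$. Therefore
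\begin{equation}\label{eq:count}
\log|\mathcal R|\le C\log b+CN/(b\log b)=o(H).
\end{equation}

\emph{4) A robot that aims well predicts its measurements.} For a fixed $r\in\mathcal R$, define a probability density $q^r(z)=\prod q_t(z_t)$ as follows. The factor $q_t$ is Gaussian with mean $m_t$, where $m_t=r_{t-1}u_{t-1}$ for $t\ge2$. Its covariance is $s(r_t)I$ in the exact model and $\bar sI$ in the bounded model. For fixed $r$, this density does not depend on $x_1$.

Now take $r$ to be the realized sequence. Let $f_t$ be the density of $\mathcal N(x_t,s_tI)$, and write the covariance of $q_t$ as $(1+\chi_t)s_tI$. Both densities are determined before $\xi_t$ is drawn. When $D_t$ is in the band, (\ref{eq:s}) gives $|\chi_t|\le C\Delta/b$ in the exact model, while $\chi_t=0$ in the bounded model. At such times a Gaussian integral gives
\begin{align*}
\log\int f_t^{1+\gamma}q_t^{-\gamma}
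&=\frac{\gamma(1+\gamma)|x_t-m_t|^2}{2s_t(1+(1+\gamma)\chi_t)}+\frac d2\log\frac{(1+\chi_t)^{1+\gamma}}{1+(1+\gamma)\chi_t}\ \le\ \gamma R_t,\\
R_t&:=(1+C\gamma)\frac{|x_t-m_t|^2}{2\kappa b^\alpha}+\frac C\gamma\chi_t^2 .
\end{align*}
So the product of $(f_t(z_t)/q_t(z_t))^\gamma e^{-\gamma R_t}$, over the times at which $D_t$ is in the band, has expectation at most one. On $\mathcal E$ this product includes all times. By Markov's inequality, the part of $\mathcal E$ on which
\begin{equation}\label{eq:lr}
\prod f_t(z_t)\le q^r(z)\exp\Big(\sum R_t+\gamma H\Big)
\end{equation}
fails has probability at most $e^{-\gamma^2H}$.

For $t\ge2$,
$$x_t-m_t=D_{t-1}(n_{t-1}-u_{t-1})+(D_{t-1}-r_{t-1})u_{t-1}+w_{t-1},$$
so $|x_t-m_t|\le(D_{t-1}+2)\sqrt{2\ell_{t-1}}+2\Delta$. On $\mathcal E$ this implies
$$|x_t-m_t|^2\le2(1+C\gamma)b^2\ell_{t-1}+C\Delta^2/\gamma .$$
Also $|x_1-m_1|\le1$. The terms involving $\Delta$ contribute $o(H)$ to $\sum R_t$, because
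$$\frac{N\Delta^2b^{-\alpha}}H\le Cb^{\alpha-3}\log^4b,\qquad\frac{N\Delta^2b^{-2}}H\le Cb^{2\alpha-5}\log^4b .$$
The second ratio arises only in the exact model, and it is the only place where $\alpha<5/2$ is needed. The definition of $\mathcal E$ and (\ref{eq:H}) now give
\begin{equation}\label{eq:R}
\sum R_t\le(1+C\gamma)(1-K\gamma)H+o(H)\qquad\text{on }\mathcal E .
\end{equation}

\emph{5) Conclusion.} The joint density of $(x_1,z)$ is $\omega^{-1}\prod f_t(z_t)$. On the part of $\mathcal E$ where (\ref{eq:lr}) holds, (\ref{eq:R}) bounds this density by
$$\omega^{-1}e^{(1-(K-C)\gamma)H}\sum_{r\in\mathcal R}q^r(z).$$
Integrate first over $x_1\in\mathcal E_z$ using (\ref{eq:vol}), and then over $z$. We obtain
$$\PP(\mathcal E)\le e^{-\gamma^2H}+|\mathcal R|\,(2b)^d\,e^{-(K-C)\gamma H}.$$
For $K\ge C+1$, (\ref{eq:count}) shows that this is at most $\exp(-cb^{3-\alpha})$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:value}}

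We first show how the target opens an initial gap.

\begin{lemma}\label{lem:two}
From any history, let the target run for $n$ rounds at unit speed along one of two opposite directions, chosen by a fair coin, with $s_t=s(D_t)$. Suppose the Kullback--Leibler (KL) divergence between the two laws of the measurements, given the robot's seed, is at most $k$. Then any point computed by the robot is at distance at least $n$ from the target's endpoint with probability at least $e^{-k}/4$.

In particular, for all $n$ and $\bar\eta$ there is a $p>0$ such that the run ends with $D\ge n$ with probability at least $p$, for every history, every robot and every $\eta\le\bar\eta$.
\end{lemma}

\begin{proof}
The two endpoints are $2n$ apart. The first claim follows from the Bretagnolle--Huber inequality $P(A^c)+Q(A)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$~\cite[Ch.~2]{tsy}. For the second, an initial distance of at least $(3+\bar\eta)n$ guarantees success. Otherwise all distances lie in a fixed compact interval, on which $s$ is bounded above and away from zero. The chain rule then bounds the divergence uniformly, and we apply the first claim to the robot's position.
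\end{proof}

\begin{proof}
It suffices to prove both parts with a fixed multiple of $\epsilon$ in place of $\epsilon$. Constants may now depend on $\epsilon$.

\emph{Part (a).} Choose $\theta\in(0,1/2)$ with $(1+\theta)(1+\epsilon)^{\alpha-3}\le1-2\theta$. Write $D^*(t)=B(t,\eta)$ and define the schedule
$$\beta(t)=(1+\epsilon)D^*(t)+\epsilon B+\theta\eta(T-t).$$
Then $\beta\ge\epsilon B$ and $\beta(T)=(1+2\epsilon)B$. For large $B$ we also have $\beta(0)\ge D_0$. Since $\rho(D^*)>\eta$,
\begin{equation}\label{eq:super}
\beta'\ge\rho(D^*)-(1+\theta)\eta\ge(1-2\theta)\rho(D^*)-(1-\theta)\eta\ge(1+\theta)\rho(\beta)-(1-\theta)\eta .
\end{equation}
Moreover,
\begin{equation}\label{eq:poly}
T-t\le C\beta(t)^4 .
\end{equation}
Indeed, if $\eta\ge\rho(B)/2$, then $T-t\le2\beta(t)/(\theta\rho(B))$. Otherwise (\ref{eq:B}) gives $T\le2B/\rho(B)$. In both cases (\ref{eq:poly}) follows from $1/\rho(B)\le CB^3$ and $B\le\beta(t)/\epsilon$.

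Fix $\gamma$ small compared with $\theta$ and $\epsilon$. Starting at $t_0=0$, the robot runs the heading filter in consecutive blocks with
$$b_k=\beta(t_k),\qquad N_k=\min\Big\{T-t_k,\ \Big\lfloor\frac{\gamma b_k}{\rho(b_k)+\eta}\Big\rfloor\Big\},\qquad t_{k+1}=t_k+N_k .$$
On block $k$ consider the line
$$l(t)=b_k+\big[(1+\theta/2)\rho(b_k)-(1-\theta/2)\eta\big](t-t_k).$$
It stays within $2\gamma b_k$ of $b_k$. For small $\gamma$ it therefore satisfies $l'<(1+\theta)\rho(l)-(1-\theta)\eta$. Comparison with (\ref{eq:super}) gives $l\le\beta$ on the block.

Suppose $D_{t_k}\le b_k$ and the block succeeds, meaning that the bound of Theorem~\ref{thm:robot} holds. In every block but the last,
$$\tfrac\theta2(\rho(b_k)+\eta)N_k\ge\theta\gamma b_k/4\ge K\gamma^2b_k,$$
so $D_{t_{k+1}}\le l(t_{k+1})\le b_{k+1}$. In the last block, $D_T\le l(T)+K\gamma^2b_k\le(1+3\epsilon)B$.

If block $k$ is the first to fail, then $D_T\le b_k+3(T-t_k)\le Cb_k^4$. By (\ref{eq:poly}), the contribution of all failures to $\E D_T^2$ is at most
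$$\sum_kCb_k^8\exp(-cb_k^{3-\alpha})\le\sum_kCb_k^{-9}\le\frac CB\sum_k(T-t_k)^{-2}\le\frac CB .$$
This proves (a).

\emph{Part (b).} Now let $\theta=1-(1-\epsilon)^{3-\alpha}$. For $b\le(1-\epsilon)B$ we have $\eta<\rho(B)\le(1-\theta)\rho(b)$. Fix a small $\gamma\le\min\{\epsilon/4,\epsilon\theta/(4K)\}$. Starting from a large constant $b_0$, define
$$N_k=\lfloor\gamma b_k/\rho(b_k)\rfloor,\qquad b_{k+1}=b_k+(1-\epsilon/2)(\rho(b_k)-\eta)N_k .$$
Stop at the first index $m$ with $b_m>(1-\epsilon)B$. For $k<m$ we have $(\rho(b_k)-\eta)N_k\ge\theta\gamma b_k/2$. So by Theorem~\ref{thm:target}, a block of $N_k$ rounds raises a distance of at least $b_k$ to at least $b_{k+1}$, except with probability $\exp(-cb_k^{3-\alpha})$. Also
$$1+\theta\gamma/4\le b_{k+1}/b_k\le1+\gamma .$$
We can therefore choose $b_0$, independently of $T$ and $\eta$, so that the failure probabilities sum to at most $\epsilon/2$.

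The integrand in (\ref{eq:B}) is increasing, and $b_m\le(1-3\epsilon/4)B$. Hence
$$(1-\epsilon/2)\sum_{k<m}N_k=\sum_{k<m}\frac{b_{k+1}-b_k}{\rho(b_k)-\eta}\le\int_0^{b_m}\frac{dr}{\rho(r)-\eta}\le(1-3\epsilon/4)T .$$
The blocks thus take at most $(1-\epsilon/4)T$ rounds. The target schedules them to end at time $T$.

Just before them, it reserves $qn$ rounds for up to $q$ runs of Lemma~\ref{lem:two} with $n=\lceil b_0\rceil+1$. The constant $q$ is chosen so that all runs fail with probability at most $\epsilon/2$. After the first success the target plays $v_t=n_t$, which loses at most $\eta$ per round. If $T\ge4qn/\epsilon$ and $\eta\le1/(qn)$, this phase fits in the horizon and, on success, ends with $D\ge b_0$. This proves (b).

Finally, (a) and (b) give $(1-\epsilon)^2B\le\underline V\le V\le(1+\epsilon)B$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:mse}}
\begin{proof}
Let $n=\lceil B^{\alpha/3}\rceil$. Since $\alpha\le2$, we have $n=o(B)$ and $B\le C\sqrt T$.

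For the upper bound, the robot plays as in Theorem~\ref{thm:value}(a) and averages $X_r(t)+z_t$ over the last $n$ rounds. The target's motion causes an error of at most $n$. In these rounds $D_t\le D_T+3n$, so $\E s_t\le C(1+\E D_t^\alpha)\le CB^\alpha$. The noise terms are martingale differences. Thus $J\le2n^2+CB^\alpha/n\le CB^{2\alpha/3}$.

For the lower bound, concavity gives $B(T-n,\eta)\ge(1-n/T)B$. By Theorem~\ref{thm:value}(b), the target can reach $D_{T-n}\ge B/2$ with probability at least $1/2$. It then makes the run of Lemma~\ref{lem:two}. For a given measurement history, its two possible positions are within $2n$ of each other and at distance at least $B/4$ from the robot. By (\ref{eq:s}), the two variances are at least $cB^\alpha$ and have ratio $1+O(n/B)$. The KL divergence is therefore at most
$$Cn\big(n^2B^{-\alpha}+n^2B^{-2}\big)\le C .$$
Lemma~\ref{lem:two} gives $J\ge cn^2$.
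\end{proof}

\section*{Proof of Theorem~\ref{thm:threshold}}
\begin{proof}
Constants may now depend on $\eta$. A faster robot can imitate a slower one, so $V$ is nonincreasing in $\eta$. For $\alpha<3$, boundedness in both models follows from Theorem~\ref{thm:value}(a) and $\rho(B)>\eta$.

\emph{Exact variance, $\alpha\ge3$.} We may assume $\eta\le1$. Consider a block with a large parameter $b$, initial distance $D_0\le b$, and length $N\le N(b):=\lceil3b/\eta\rceil$.

The conditional mean of $|z_t|^2$ is $G(D_t)$, where $G(r)=r^2+d\,s(r)$. Let $L=\lceil b^{2/3}\rceil$. Let $\hat D_t$ be $G^{-1}$ of the average of $|z_j|^2$ over the previous $L$ rounds, or $0$ if that average is below $G(0)$. While $D_j\le3b$, the martingale differences $|z_j|^2-G(D_j)$ are conditionally subexponential with scale $Cb^\alpha$. By Bernstein's inequality, their average over a window exceeds $b^{\alpha-3/10}$ in absolute value with probability at most $2\exp(-cb^{1/15})$. The distance changes by at most $3L$ in a window, and $G'(r)\ge cb^{\alpha-1}$ for $r\ge b/16$. So, except with probability $\exp(-cb^{1/15})$,
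\begin{equation}\label{eq:range}
|\hat D_t-D_t|\le b^{3/4}\qquad\text{whenever }L\le t\le N\text{ and }D_t\in[b/8,2b].
\end{equation}

Fix unit headings $e_1,\dots,e_m$ such that every unit vector has inner product at least $1-\eta/16$ with one of them. From time $L$ on, the robot makes trials of $\tau=\lceil b^{4/5}\rceil$ rounds, each at full speed along one heading. A trial succeeds if $\hat D$ drops by at least $\eta\tau/2$. The robot keeps its heading after a success, and otherwise takes the next one in cyclic order.

Assume (\ref{eq:range}), and split the trials into groups of $M=\lceil40m/\eta\rceil$. During a group, $x_t$ moves by $o(b)$. If a group starts with $D\in[b/4,3b/2]$, then some $e_i$ has $\ip{e_i}{n_t}\ge1-\eta/8$ throughout it. By (\ref{eq:norm}), each round along $e_i$ lowers $D$ by at least $2\eta/3$, so this heading is never abandoned within the group. Hence at most $m$ trials fail, each raising $D$ by at most $3\tau$. Each success lowers $D$ by at least $\eta\tau/3$. The group therefore lowers $D$ by at least $\eta M\tau/4$. It follows that
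$$D_N\le\max\{b/4,\ D_0-\eta N/4\}+o(b).$$
In particular, $D_N\le b/2$ if $N=N(b)$ or if $D_0\le b/4$.

Let $b_j=2^jb_0$, where the constant $b_0$ is large and at least four times the initial distance of the game. Going backward from $T$, lay out blocks with parameters $b_0,b_1,\dots$ and lengths $N(b_0),N(b_1),\dots$, truncating the earliest at time $0$. If (\ref{eq:range}) holds in all blocks, then $D_T\le b_0$. If it first fails in the block with parameter $b_j$, then $D_T\le Cb_j$. Thus
$$\E D_T\le b_0+\sum_jCb_j\exp(-cb_j^{1/15})<\infty,$$
uniformly in $T$.

\emph{Bounded variance, $\alpha>3$.} Choose $3/\alpha<\lambda<\mu<1$. Consider a stage of $n$ rounds, with $n$ large, that starts at distance at least $n^\mu$. Put $a=\lceil n^\lambda\rceil$. The target draws $v$ uniformly from the unit ball and moves by $v$ in every round. The adversary uses $s_t=\min\{s(a),s(D_t)\}$. For $r>0$, let $\mathcal F$ be the event that $\min_{t\le n}D_t<a$ or $D_n<r$.

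The probability of $\mathcal F$ is the same under the law $P$ in which the variance is always $s(a)$, because the two processes agree until $D_t<a$. Let $Q$ be the law in which the robot instead receives absolute measurements $X_r(t)+z_t$ that are independent samples of $\mathcal N(X_o(0),s(a)I)$. Then
$$\mathrm{KL}(P\|Q)\le n^3/(2s(a))\le Cn^{3-\lambda\alpha}.$$
Under $Q$ the robot's path is independent of $v$, so $Q(D_t\le y)\le(y/t)^d$ for all $y>0$ and $t\ge1$. If $D_t<a$, then $D_{ja}\le Ca$ for $j=\lfloor t/a\rfloor$. The initial distance forces $j\ge cn^{\mu-\lambda}$. Therefore
$$Q(\mathcal F)\le(r/n)^d+\sum_{j\ge cn^{\mu-\lambda}}(C/j)^d .$$
Since $d\ge2$, Pinsker's inequality $|P(\mathcal F)-Q(\mathcal F)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ gives
\begin{equation}\label{eq:stage}
\PP(\mathcal F)\le(r/n)^d+Cn^{-c}.
\end{equation}

Let $n_j=\lfloor T2^{-j}\rfloor$. Let $m$ be the largest index for which $n_m$ is at least a large constant $n_*$, so that $n_m\le2n_*$. The target plays stages of lengths $n_m,\dots,n_1$, ending at time $T$. These leave at least $n_m$ rounds free. Immediately before the stages it makes one run of Lemma~\ref{lem:two}, which gives $D\ge n_m$ with a probability $p>0$ independent of $T$.

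For $j\ge2$, apply (\ref{eq:stage}) with $n=n_j$ and $r=(3n_j)^\mu\ge n_{j-1}^\mu$. These failure probabilities sum to at most $1/4$ if $n_*$ is large. For the last stage take $r=n_1/2$, which fails with probability at most $1/4+o(1)$. For large $T$, every robot therefore has $\PP(D_T\ge n_1/2)\ge p/3$. Hence $\underline V(T,\eta)\ge cT$.
\end{proof}

\end{document}
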